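\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\providecommand{\keywords}[1]{\noindent\textbf{\textit{key words : }} #1}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exple}{Example}[section]

\title{Monotone winner-pay auctions with a symmetric equilibrium for every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identical units are sold to risk-neutral, unit-demand bidders with independent private values. The highest bids win, only winners pay, and the price is any anonymous, continuous, nondecreasing function of the bids, normalized to equal the common bid when all bids agree. We prove that such an auction has a symmetric equilibrium for every smooth i.i.d.\ distribution of values if and only if it is core-selecting: each winner pays at least the highest losing bid and at most her own bid. Every other rule fails on an open set of distributions, where even asymmetric approximate equilibria cannot approach efficiency. When the distributions may differ across bidders, only the Vickrey rule always has an efficient equilibrium.
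\end{abstract}

\keywords{Vickrey auctions, $k$-price auctions, combination auctions, core-selecting auctions, existence of equilibrium}

\section{Introduction}

The first-price and second-price auctions \cite{Vickrey} can be run without knowing the distribution of the values. With i.i.d.\ private values, both have a symmetric increasing equilibrium whatever this distribution is, provided it has no atoms. By the Revenue Equivalence Theorem \cite{Myerson,RS}, any other price rule does equally well, \emph{provided} that it has such an equilibrium. A seller who does not know the distribution therefore needs to know for which rules this proviso always holds.

The question has mostly been studied one format at a time. In 1986, G\"uth and van Damme \cite{GvD} analyzed averages of the two highest bids; see also Plum \cite{Plum}. Kagel and Levin \cite{KL} in 1993 and Monderer and Tennenholtz \cite{MT} in 2000 studied auctions in which the winner pays the third or the $k$-th highest bid. The candidate equilibrium of the third-price auction is increasing for log-concave distribution functions, but not in general \cite{Krishna}. In 2018, Nawar and Sen \cite{NS} computed the $k$-price candidate for linear densities, and Mihelich and Shu \cite{MS} gave a closed formula for general distributions. Mihelich and Shu also introduced combination auctions, where the price is a convex combination of all the ordered bids. They observed that some of these are truthful for uniform values, and proposed them as replacements for the second-price auction. Failures of efficiency are also known for the median-price auction used by Medicare \cite{CEK} and, outside our model, for the generalized second-price auction \cite{GS}.

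General \emph{sufficient} conditions for existence are due to Lizzeri and Persico \cite{LP}, Athey \cite{Athey}, and Jackson and Swinkels \cite{JS}. The last of these is the closest to our work. It relies on the cost of winning a tie being determined by the tied bid. We know of no earlier result showing that a condition of this kind is necessary.

We prove two main results. They concern auctions of identical units to risk-neutral, unit-demand bidders, in which the highest bids win, only winners pay, and the price is an anonymous, continuous, nondecreasing function of the bids, normalized on the diagonal. No linearity or differentiability is assumed.

First, Theorem~\ref{main} shows that a symmetric equilibrium exists for every smooth i.i.d.\ distribution if and only if each winner pays between the highest losing bid and her own bid. In this market these are the core-selecting rules of Day and Milgrom \cite{DM}. For one unit they are the prices that G\"uth \cite{Guth} derived from envy-freeness. Those authors impose the condition as an axiom of stability or fairness, whereas here it follows from the existence of equilibrium alone. It remains necessary if one asks only for approximate equilibria, possibly asymmetric and mixed, that are approximately efficient. For one unit, this last statement needs only distributions with increasing hazard rate. Necessity is the main contribution. Sufficiency is close to \cite{Athey,JS}, and we give a short direct proof of it for all atomless distributions.

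Secondly, Theorem~\ref{vickrey} shows that if the bidders' distributions may differ, only the Vickrey rule always has an efficient equilibrium. Unlike the characterizations of Green and Laffont \cite{GL} and Holmstr\"om \cite{Holm}, this assumes neither dominant strategies nor truthful bidding: the bids may depend on the distributions in any way.

These results also settle how far the proposal of \cite{MS} can go. A rule of our class that is truthful for one atomless distribution with interval support $[0,M]$ or $\R_+$, and differs from the Vickrey rule on that support, has no symmetric equilibrium at all for some other distribution (Corollary~\ref{truthful}).

Section 2 states the assumptions and the first theorem, with two preliminary lemmas. Section 3 proves the theorem and gives examples. Section 4 treats the Vickrey rule.

\section{Problem formulation and assumptions}

A seller offers $m\geq1$ identical units to $n>m$ risk-neutral bidders, each of whom wants one unit. Let $\ell=n-m$ be the number of losers. Bids lie in $\R_+=[0,\infty)$. The $m$ highest bids win, ties are broken uniformly at random, and losers pay nothing.

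For $t\in\R^{n-1}$, let $\tau(t)$ be the $m$-th largest coordinate of $t$. A bidder who wins with the bid $b$ against the bids $t$ pays $p(b;t)$. The \emph{price rule} $p$ is defined on
$$D=\{(b,t)\in\R_+\times\R_+^{n-1}:\ b\geq\tau(t)\},$$
and $\tau(t)$ is then the highest losing bid. We write $c^{[j]}$ for $j$ copies of $c$, and assume:
\begin{itemize}
\item[(A1)] $p$ is continuous, and symmetric in the coordinates of $t$.
\item[(A2)] $p$ is nondecreasing for the coordinatewise order on $D$.
\item[(A3)] $p(b;b^{[n-1]})=b$ for all $b\geq0$.
\end{itemize}
Assumption (A3) is a normalization: whenever $b\mapsto p(b;b^{[n-1]})$ is an increasing bijection of $\R_+$, it holds after renaming the bids. If the price is random, $p$ stands for its expectation. The assumptions imply
\begin{equation}\label{mean}
\min_j t_j\leq p(b;t)\leq\max(b,\max_j t_j).
\end{equation}
The rule is \emph{core-selecting} if
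\begin{equation}\label{core}
\tau(t)\leq p(b;t)\leq b\qquad\text{for all }(b,t)\in D.
\end{equation}
The two extreme cases are the Vickrey rule $p=\tau$ and the pay-as-bid rule $p=b$.

Until Section 4, the private values $V_1,\dots,V_n$ are i.i.d.\ with an atomless distribution function $F$ on $\R_+$. We write $V_i=q(U_i)$, where $q(a)=\inf\{v:F(v)\geq a\}$ is the quantile function and the $U_i=F(V_i)$ are uniform on $(0,1)$. We call $F$ \emph{smooth} if it is supported on an interval $[0,M]$ and has a positive $C^\infty$ density there.

Strategies may be mixed. Given a profile of strategies, let $B_i$ be the bid of bidder $i$. Let $X_i(b)$ and $C_i(b)$ be her probability of winning and her expected payment if she bids $b$, and put $\pi_i(v,b)=vX_i(b)-C_i(b)$. We use the following terms.
\begin{enumerate}
\item The profile is an \emph{$\epsilon$-equilibrium} if, for each $i$, $C_i(B_i)$ is almost surely finite and the \emph{regret} $\sup_b\pi_i(V_i,b)-\pi_i(V_i,B_i)$ has expectation at most $\epsilon$. An \emph{equilibrium} is a $0$-equilibrium.
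\item The profile is \emph{symmetric} if all bidders use the same strategy.
\item Its \emph{inefficiency} is the probability that the winners are not the $m$ bidders with the highest values. It is \emph{efficient} if this probability is $0$.
\end{enumerate}
A misallocation costs at least $\min_{i\neq j}|V_i-V_j|$. So for a fixed smooth $F$, the inefficiency tends to $0$ exactly when the expected loss of welfare does.

\begin{thm}\label{main}
Fix $1\leq m<n$ and a price rule satisfying (A1)--(A3). The following are equivalent.
\begin{enumerate}
\item[(i)] The rule is core-selecting.
\item[(ii)] For every atomless $F$ there is a symmetric, pure, efficient equilibrium.
\item[(iii)] For every smooth $F$ there is a symmetric equilibrium, possibly mixed or inefficient.
\item[(iv)] For every smooth $F$ and every $\epsilon>0$ there is an $\epsilon$-equilibrium, possibly asymmetric, with inefficiency at most $\epsilon$.
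\end{enumerate}
If (i) fails, there are $M,\epsilon>0$ and a nonempty weakly open set $\mathcal O$ of distributions on $[0,M]$ with the following property. For each smooth $F\in\mathcal O$ with support $[0,M]$, there is no symmetric equilibrium, and every $\epsilon$-equilibrium has inefficiency greater than $\epsilon$.

If $m=1$, then (i) already follows from (iv) for the distributions
\begin{equation}\label{family}
F(v)=\theta\,\frac vH+(1-\theta)\Big(\frac vH\Big)^N\ \text{ on }[0,H],\qquad H>0,\quad 0<\theta<1,\quad N=1,2,\dots,
\end{equation}
which have nondecreasing densities and hence increasing hazard rates.
\end{thm}

Here is the idea of necessity for $m=1$. Let the values be close to $0$ with a small probability $\theta$, and close to $H$ otherwise. By revenue equivalence, a high-value bidder earns a rent of order $\theta^{n-1}$. Suppose that the price falls below the second bid when the remaining bids are low. A bidder at quantile $y\theta$ receives this discount with probability of order $y\theta^{n-1}$, which is too much when $y$ is large. Prices above $H$ cannot offset it, because monotonicity keeps the relevant bids from exceeding $H$ in the limit. Most of the work below consists in reducing arbitrary equilibria to this situation.

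\subsection{The payment identity}

Let $U=(U_2,\dots,U_n)$, $Z=\tau(U)$ and $x(a)=\PP(Z<a)$. Then $x$ is a polynomial with $x'>0$ on $(0,1)$, and union bounds give
\begin{equation}\label{xbounds}
x(a)\leq2^na^\ell,\qquad 1-x(a)\leq2^n(1-a)^m.
\end{equation}
Given $Z=z$, the other coordinates of $U$ are, up to order, $m-1$ \emph{upper} coordinates uniform on $(z,1)$ and $\ell-1$ \emph{lower} coordinates uniform on $(0,z)$, all independent.

For nondecreasing functions $\beta,q:(0,1)\to\R_+$, with $\beta$ acting on vectors coordinatewise, define
$$\Phi_\beta(a)=\E\big[p(\beta(a);\beta(U))\one_{\{Z<a\}}\big],\qquad Q(a)=\int_0^aq\,dx.$$
We say that $\beta$ \emph{solves} $q$, and that $q$ is \emph{solvable}, if
\begin{equation}\label{identity}
\Phi_\beta(a)=Q(a)\qquad\text{for all }a\in(0,1).
\end{equation}
This is the revenue equivalence identity written in quantiles, as in \cite{MS}. We allow $\beta$ and $q$ to have flat parts, in which case \eqref{identity} need not describe an equilibrium. For $0<z\leq a<1$ put
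$$\psi(a,z)=\E\big[p(\beta(a);\beta(U))\mid Z=z\big],\qquad\text{so that}\quad\Phi_\beta(a)=\int_0^a\psi(a,z)\,dx(z).$$

\begin{lemma}\label{psi}
Let $\beta$ be nondecreasing.
\begin{enumerate}
\item[(a)] $\psi$ is nondecreasing in each variable.
\item[(b)] If $z<z'\leq a$ and $\psi(a,z)=\psi(a,z')<\infty$, then $\beta(a)\geq\psi(a,z)$.
\item[(c)] If $\beta$ solves $q$, then $\psi(a,a)\leq q(a+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write the upper coordinates as $z+(1-z)W_j$ and the lower ones as $zW_j$, with independent uniform $W_j$, and use (A2).

For (b), condition on $Z=z$. Let $\kappa>0$ be the probability that no upper coordinate exceeds $z'$. On this event the price is at most $\beta(a)$, by \eqref{mean}. Off this event, condition on the set of upper coordinates that exceed $z'$. Redraw the other upper coordinates uniformly on $(z',1)$, and multiply the remaining $\ell$ coordinates by $z'/z$. No coordinate decreases, and the result has the law of $U$ given $Z=z'$, up to order. Hence
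$$\psi(a,z)\leq\kappa\beta(a)+(1-\kappa)\psi(a,z'),$$
which gives (b).

For (c), let $a<a'$. By (a),
$$\psi(a,a)\big(x(a')-x(a)\big)\leq\Phi_\beta(a')-\Phi_\beta(a)=Q(a')-Q(a)\leq q(a')\big(x(a')-x(a)\big).$$
Divide by $x(a')-x(a)$ and let $a'\downarrow a$.
\end{proof}

\subsection{Ranks of the bids}

We now put all bids of an arbitrary profile on one scale. Break ties in favor of the larger $\xi_i$, where the $\xi_i$ are uniform on $(0,1)$ and independent of everything else. Let $G$ be the average of the distribution functions of $B_1,\dots,B_n$, and let $\beta$ be its quantile function. The \emph{rank} of bidder $i$ is
$$T_i=G(B_i-)+\xi_i\big(G(B_i)-G(B_i-)\big).$$
This is the distributional transform \cite{Rusch}: if $B$ has distribution function $G$ and $\xi$ is an independent uniform variable, then $T=G(B-)+\xi(G(B)-G(B-))$ is uniform and $B=\beta(T)$ almost surely.

Apply this to a bidder chosen at random. The average of the laws of the $T_i$ is uniform, and $B_i=\beta(T_i)$ almost surely for every $i$. The ranks are independent and atomless, hence almost surely distinct, and the winners are the $m$ bidders of highest rank.

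\begin{lemma}\label{ranks}
Along any sequence of atomless distributions and profiles whose inefficiency tends to $0$, we have $\E|T_i-U_i|\to0$ for every $i$, and the largest jump of $G$ tends to $0$.
\end{lemma}

\begin{proof}
Call two pairs $(u,t)$ and $(u',t')$ \emph{discordant} if $(u-u')(t-t')<0$. Let $i\neq j$ and condition on $(U_i,T_i)$ and $(U_j,T_j)$. With probability at least
$$\big(1-\max(U_i,U_j)\big)^{m-1}\min(U_i,U_j)^{\ell-1},$$
these two bidders have the $m$-th and $(m+1)$-th highest values, and discordance then forces a misallocation. The displayed variable is positive and its law is fixed. So the probability that the pairs of $i$ and $j$ are discordant tends to $0$.

The same holds for $(U_i,T_i)$ and an independent copy $(U_i',T_i')$. Indeed, if these are discordant and $U_j$ lies between $U_i$ and $U_i'$, then the pair of $j$ is discordant with one of them. The conditional probability that $U_j$ lies there is $|U_i-U_i'|$, again a positive variable with a fixed law.

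Let $R_j$ be the distribution function of $T_j$. For every $j$, including $j=i$, the quantity $|R_j(T_i)-U_i|$ is at most the conditional probability that $(U_i,T_i)$ is discordant with an independent copy of $(U_j,T_j)$. So it tends to $0$ in mean. Since $\frac1n\sum_jR_j(T_i)=T_i$, we obtain $\E|T_i-U_i|\to0$.

Finally, suppose that $G$ jumps by $\delta$ at $b$. Some bidder $i$ bids $b$ with probability at least $\delta$. Given $U_i$ and $B_i=b$, her rank is uniform on an interval of length $\delta$. Thus $\E|T_i-U_i|\geq\delta^2/4$.
\end{proof}

\section{Analysis of equilibrium}

We first construct an equilibrium for core-selecting rules. For the converse, we show that nearly efficient equilibria yield solutions of \eqref{identity} in the limit, and that solvability for two-point distributions forces \eqref{core}. We then deal with ties in symmetric equilibria, prove Theorem~\ref{main}, and give examples.

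\subsection{Existence for core-selecting rules}

The proof discretizes the game and passes to the limit by Helly's theorem, as in \cite{Athey}. We discretize the quantiles rather than the bids.

\begin{thm}\label{existence}
Let $p$ satisfy (A1)--(A3) and \eqref{core}, and let $F$ be atomless. Then $q$ is solved by a strictly increasing $\beta\leq q$, and bidding $\beta(F(v))$ is a symmetric efficient equilibrium.
\end{thm}

\begin{proof}
Fix $N\geq2$. Put $a_j=j/N$, $\Delta_j=x(a_j)-x(a_{j-1})$, $q_1=0$, and $q_j=q(a_{j-1})$ for $2\leq j\leq N$. Consider the nonempty compact convex set
$$K=\{b\in\R^N:\ 0\leq b_1\leq\dots\leq b_N,\quad b_j\leq q_j\text{ for all }j\}.$$
For $b\in K$, let $\beta_b$ equal $b_j$ on $(a_{j-1},a_j]$. For $j\geq2$ set
$$J_j(b)=\E\Big[\big(p(b_j;\beta_b(U))-p(b_{j-1};\beta_b(U))\big)\one_{\{Z<a_{j-1}\}}\Big]\geq0.$$
Define $b'$ recursively by
$$b_1'=0,\qquad b_j'=\max\big(b_{j-1}',\ q_j-J_j(b)/\Delta_j\big).$$
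The map $b\mapsto b'$ is continuous, and it sends $K$ to $K$ because the $q_j$ are nondecreasing. Let $b$ be a fixed point given by Brouwer's theorem. Then
$$b_j=q_j-J_j(b)/\Delta_j\qquad(j\geq2).$$
This is clear if $b_j>b_{j-1}$. If $b_j=b_{j-1}$, then $J_j(b)=0$, so $q_j\leq b_j\leq q_j$.

Write $\beta_N=\beta_b$. By \eqref{core}, $p(c;t)=c$ whenever $\tau(t)=c$. Hence $\Phi_{\beta_N}(a_1)=0$ and, for $2\leq j<N$,
$$\Phi_{\beta_N}(a_j)-\Phi_{\beta_N}(a_{j-1})=J_j(b)+b_j\Delta_j=q_j\Delta_j.$$
Since $\Phi_{\beta_N}$ is nondecreasing, it converges pointwise to $Q$. Moreover $0\leq\beta_N\leq q$. By Helly's theorem, a subsequence of $(\beta_N)$ converges at every point of $(0,1)$ to a nondecreasing $\beta\leq q$. The price in $\Phi_{\beta_N}(a)$ is at most $q(a)$, so bounded convergence gives $\Phi_\beta=Q$.

If $\beta$ were equal to a constant $c$ on an open interval, we would have $dQ=c\,dx$ there. This is impossible, because $q$ is strictly increasing when $F$ is atomless. So $\beta$ is strictly increasing.

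Suppose now that the opponents bid $\beta(U_j)$, and consider any bid $c$. Let $s=\sup\{a:\beta(a)<c\}$, with $\sup\emptyset=0$. The bid wins with probability $x(s)$. By (A2), its expected payment is at least $\Phi_\beta(a)=Q(a)$ for every $a<s$. So its payoff to a bidder of value $q(u)$ is at most
$$\int_0^s\big(q(u)-q(z)\big)\,dx(z)\leq\int_0^u\big(q(u)-q(z)\big)\,dx(z),$$
and the right side is the payoff of the bid $\beta(u)$.
\end{proof}

\subsection{Limits of nearly efficient equilibria}

In the next lemma the limit distribution may have atoms. Bids are unbounded, so we must also show that rare, very large bids do not affect the prices in the limit.

\begin{lemma}\label{limit}
Let $F_N$ be atomless distributions on $[0,M]$ that converge weakly to a distribution with quantile function $q$. Suppose that $F_N$ admits an $\epsilon_N$-equilibrium with inefficiency at most $\epsilon_N$, where $\epsilon_N\to0$. Then $q$ is solvable.
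\end{lemma}

\begin{proof}
Realize all the games with the same variables $U_i$. Let $q_N$ be the quantile function of $F_N$, and let $G_N$, $\beta_N$ and $T=(T_2,\dots,T_n)$ be as in Section 2.2. The dependence of $T$, $B_j$, $X_1$ and $C_1$ on $N$ is left implicit. Put $Z_N=\tau(T)$ and
$$P_N(a)=\E\big[p(\beta_N(a);\beta_N(T))\one_{\{Z_N<a\}}\big].$$
By Lemma~\ref{ranks}, $T\to U$ and $Z_N\to Z$ in probability.

\medskip
\emph{Step 1: increments of $P_N$.} If $a<G_N(b-)\leq G_N(b)<a'$, then $\beta_N(a)<b<\beta_N(a')$. The bid $b$ therefore wins when $Z_N<a$ and loses when $Z_N\geq a'$, and so
\begin{equation}\label{sandwich}
\PP(Z_N<a)\leq X_1(b)\leq\PP(Z_N<a'),\qquad P_N(a)\leq C_1(b)\leq P_N(a').
\end{equation}
Both $G_N(B_1)-U_1$ and the regret of bidder $1$ tend to $0$ in probability, while $U_1$ is uniform. So for each $u\in(0,1)$ we can choose realizations $(u_N,b_N)$ of $(U_1,B_1)$ such that $u_N\to u$, $G_N(b_N)\to u$, the regret tends to $0$, and $y_N(u):=C_1(b_N)$ is finite. The jumps of $G_N$ tend to $0$, so $G_N(b_N-)\to u$ as well, and \eqref{sandwich} gives $X_1(b_N)\to x(u)$. If $q$ is continuous at $u$, then also $q_N(u_N)\to q(u)$.

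Let $u<u'$ be continuity points of $q$. Neither of the two chosen types gains more than $o(1)$ by using the bid of the other. Thus
$$q(u)\big(x(u')-x(u)\big)-o(1)\leq y_N(u')-y_N(u)\leq q(u')\big(x(u')-x(u)\big)+o(1).$$
Sum these inequalities over a partition of $[u,u']$ by continuity points, let $N\to\infty$, and refine the partition. This gives $y_N(u')-y_N(u)\to Q(u')-Q(u)$.

By \eqref{sandwich}, $y_N(u)\leq P_N(a)\leq y_N(u')$ for $u<a<u'$ and large $N$. So $P_N(a)$ is finite for large $N$ and, since $Q$ is continuous,
\begin{equation}\label{increments}
P_N(a')-P_N(a)\longrightarrow Q(a')-Q(a)\qquad(0<a<a'<1).
\end{equation}

\emph{Step 2: convergence of the bids.} For $s<s'$, (A2) gives
\begin{equation}\label{slice}
P_N(s')-P_N(s)\geq\E\big[p(\beta_N(s');\beta_N(T))\one_{\{s<Z_N<s'\}}\big].
\end{equation}
With probability tending to $(s'-s)^{n-1}$, all coordinates of $T$ lie in $(s,s')$, and the price is then at least $\beta_N(s)$. So $\beta_N(s)$ is bounded in $N$ for each $s$. Pass to a subsequence along which $\beta_N$ converges pointwise to a finite nondecreasing $\beta$. Almost surely $U_j$ is a continuity point of $\beta$, so $\beta_N(T_j)\to\beta(U_j)$ in probability. For $a<s<1$, \eqref{mean} and bounded convergence give
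\begin{equation}\label{truncated}
\E\big[p(\beta_N(a);\beta_N(T))\one_{\{Z_N<a,\ \max T\leq s\}}\big]\longrightarrow\E\big[p(\beta(a);\beta(U))\one_{\{Z<a,\ \max U\leq s\}}\big].
\end{equation}

\emph{Step 3: large bids.} Fix $a$, and let $\rho_N(s)$ be the part of $P_N(a)$ coming from $\{\max T>s\}$. We claim that
\begin{equation}\label{tail}
\lim_{s\uparrow1}\ \limsup_{N\to\infty}\rho_N(s)=0.
\end{equation}
If $m=1$, then $\rho_N(s)=0$ for $s>a$. Otherwise, for a set $A$ of $d$ opponents, with $1\leq d\leq m-1$, put
$$e_N(A)=\E\Big[p\big(\beta_N(a);\,(B_j)_{j\in A},\,\beta_N(s)^{[m-1-d]},\,\beta_N(a)^{[\ell]}\big)\one_{\{T_j>s\text{ for all }j\in A\}}\Big].$$
On $\{Z_N<a\}$, at least $\ell$ opponents have rank below $a$. Splitting according to the set $A=\{j:T_j>s\}$ and using (A2), we get $\rho_N(s)\leq\sum_Ae_N(A)$.

Let $s'=(1+s)/2$. Consider the event that the opponents in $A$ have ranks above $s$, that $m-d$ other specified opponents have ranks in $(s,s')$, and that the remaining $\ell-1$ have ranks in $(a,s)$. On this event $s<Z_N<s'$, and the price in \eqref{slice} is at least the price in $e_N(A)$. By independence,
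$$P_N(s')-P_N(s)\geq e_N(A)\big((s'-s)^{m-d}(s-a)^{\ell-1}+o(1)\big).$$
By \eqref{increments} and \eqref{xbounds}, the left side has a limit at most $2^nM(1-s)^m$. Hence
$$\limsup_{N\to\infty}e_N(A)\leq\frac{2^{n+m}M(1-s)^d}{(s-a)^{\ell-1}},$$
which proves \eqref{tail}.

\medskip
By \eqref{truncated}, \eqref{tail} and monotone convergence as $s\uparrow1$, we have $P_N(a)\to\Phi_\beta(a)<\infty$. By \eqref{increments}, $\Phi_\beta-Q$ is constant. For $a<1/2$ we have $\Phi_\beta(a)\leq\int_0^a\psi(1/2,z)\,dx(z)$, which tends to $0$ with $a$ because $\Phi_\beta(1/2)$ is finite. So the constant is $0$.
\end{proof}

\subsection{Solvability forces the core}

We prove the two inequalities of \eqref{core} in turn.

\begin{lemma}\label{upper}
If $m=1$, or if the quantile function of every two-point distribution is solvable, then $p(b;t)\leq b$ on $D$.
\end{lemma}

\begin{proof}
For $m=1$ this is \eqref{mean}. Otherwise, fix $0\leq L<c$. Choose $H>2c$, and $\theta$ with $x(\theta)=1/2$. Let $q=L$ on $(0,\theta]$ and $q=H$ on $(\theta,1)$, and let $\beta$ solve $q$.

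For $0<z\leq a<\theta$, Lemma~\ref{psi}(a) and (c) give
$$L=\frac{\Phi_\beta(z)}{x(z)}\leq\psi(a,z)\leq\psi(a,a)\leq L.$$
So $\psi(a,z)=L$. By Lemma~\ref{psi}(b), $\beta\geq L$ on $(0,\theta)$, and hence on $(0,1)$. Also $\beta>c$ on some interval $(s,1)$: otherwise $\Phi_\beta\leq c$ by \eqref{mean}, whereas $Q(1-)\geq H/2>c$.

Consider the price whose conditional mean is $\psi(a,z)=L$. It is always at least $L$, by \eqref{mean}. With positive probability all upper coordinates exceed $s$, and it is then at least $p(L;c^{[m-1]},L^{[\ell]})$. Therefore
$$p(L;c^{[m-1]},L^{[\ell]})\leq L.$$
Given $(b,t)\in D$, take $L=b$ and $c>\max(b,\max_jt_j)$, and apply (A1) and (A2).
\end{proof}

\begin{lemma}\label{lower}
Suppose that $p(b;t)\leq b$ on $D$. Let $H>0$, and let $r:(0,\infty)\to[0,H]$ be nondecreasing, with $r(0+)=0$ and $r=H$ on $(1,\infty)$. If $q_\theta(a)=r(a/\theta)$ is solvable for every $\theta\in(0,1)$, then $p(b;t)\geq H$ for all $(b,t)\in D$ with $\tau(t)=H$.
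\end{lemma}

\begin{proof}
By (A2), it suffices to prove that $p(H;H^{[m]},0^{[\ell-1]})\geq H$. For $\ell=1$ this is (A3), so assume $\ell\geq2$. Let $\beta_\theta$ solve $q_\theta$, and put $Q_\theta(a)=\int_0^aq_\theta\,dx$. Let $W$ be the minimum of $\ell-1$ independent uniform variables, so that $\PP(W>1/2)=2^{1-\ell}$. The price is at least the lowest bid, so Lemma~\ref{psi}(c) gives
\begin{equation}\label{lowest}
\E\,\beta_\theta(aW)\leq q_\theta(a+)\qquad(0<a<1).
\end{equation}

We first bound the bids up to quantile $1/2$. Letting $a\uparrow1$ in \eqref{lowest} gives $\E\,\beta_\theta(W)\leq H$. On the other hand, the price is at most the winner's bid, so for $a>\theta$,
$$\beta_\theta(a)\geq\frac{Q_\theta(a)}{x(a)}\geq H\Big(1-\frac{x(\theta)}{x(a)}\Big).$$
Put $h_\theta=\max(H,\beta_\theta(1/2))$. By bounded convergence, as $\theta\to0$,
$$2^{1-\ell}(h_\theta-H)\leq\E\big(\beta_\theta(W)-H\big)_+\leq\E\big(H-\beta_\theta(W)\big)_+\longrightarrow0.$$
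Thus $h_\theta\to H$.

Next we bound the lowest bids. Fix $L\in(0,H)$. For $0<\eta<1/2$, \eqref{lowest} at $a=2\eta\theta$ gives $\beta_\theta(\eta\theta)\leq2^{\ell-1}r(3\eta)$. So we may fix $\eta$ such that $\beta_\theta(\eta\theta)\leq L$ for every $\theta$.

Now fix $y>1$ and let $a=y\theta$, with $\theta$ small enough that $a<1/2$. By \eqref{identity} and \eqref{xbounds},
\begin{align}
\E\Big[\big(h_\theta-p(\beta_\theta(a);\beta_\theta(U))\big)\one_{\{Z<a\}}\Big]
&=h_\theta x(a)-Q_\theta(a)\nonumber\\
&\leq(h_\theta-H)x(a)+Hx(\theta)\nonumber\\
&\leq2^n\theta^\ell\big((h_\theta-H)y^\ell+H\big).\label{rent}
\end{align}
The integrand is nonnegative, since the price is at most $\beta_\theta(a)\leq h_\theta$. Consider the event that $m-1$ specified coordinates of $U$ lie in $(a,1/2)$, another specified one lies in $(\theta,a)$, and the other $\ell-1$ lie in $(0,\eta\theta)$. Its probability is
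$$(1/2-a)^{m-1}(y-1)\,\eta^{\ell-1}\theta^\ell.$$
On this event $Z<a$, and the price is at most $p(h_\theta;h_\theta^{[m]},L^{[\ell-1]})$. Restrict the expectation in \eqref{rent} to this event, divide by $\theta^\ell$, and let $\theta\to0$:
$$\big(H-p(H;H^{[m]},L^{[\ell-1]})\big)\,2^{1-m}\eta^{\ell-1}(y-1)\leq2^nH.$$
Since $y$ is arbitrary, $p(H;H^{[m]},L^{[\ell-1]})\geq H$. Finally let $L\downarrow0$.
\end{proof}

\subsection{Ties in symmetric equilibria}

In a symmetric equilibrium, an interval of values might share one bid. We show that this can happen only at the top of the support.

\begin{lemma}\label{pool}
If $F$ is smooth with support $[0,M]$, every symmetric equilibrium has inefficiency at most $n\big(1-F(M/n^2)\big)$.
\end{lemma}

\begin{proof}
Here $q$ extends to a continuous, strictly increasing function on $[0,1]$. By symmetry the ranks are i.i.d.\ uniform, and $X_i(b)$ is the average of $x$ over $[G(b-),G(b)]$. So almost surely $B_1>B_2$ implies $X_1(B_1)>X_1(B_2)$, since equality would force $T_1=T_2$. Adding two incentive constraints gives $(V_1-V_2)(X_1(B_1)-X_1(B_2))\geq0$. Thus $U_1<U_2$ implies $B_1\leq B_2$ almost surely. Conditioning on one bidder, we get $G(B_i-)\leq U_i\leq G(B_i)$, and hence $B_i=\beta(U_i)$ almost surely.

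If $\beta$ is strictly increasing, the equilibrium is efficient. Otherwise, let $(a,a')$ be a maximal open interval on which $\beta$ is a constant $b$. In the rest of the proof, $Z$ denotes the $m$-th largest rank of the opponents. For $z\in(a,a')$ put
$$\gamma(z)=\psi(z,z),\qquad w(z)=\frac{a'-z}{a'-a}.$$
Given $Z=z$, the bid $b$ is tied. It wins with probability $w(z)$, at the expected price $\gamma(z)$. The function $\gamma$ is nondecreasing, and it is finite because $C_1(b)<\infty$.

Bids decreasing to $b$ win all these ties, and bids increasing to $b$ lose them all. The payoffs converge by dominated convergence, because some bid above $b$ has finite expected payment: an equilibrium bid if $a'<1$, and any bid if $a'=1$. Almost every type in $(a,a')$ finds $b$ optimal. Letting this type tend to $a'$ or to $a$, we obtain
\begin{align}
\int_a^{a'}\big(q(a')-\gamma\big)(1-w)\,dx&\leq0,\label{up}\\
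\int_a^{a'}\big(q(a)-\gamma\big)\,w\,dx&\geq0\qquad\text{if }b>0.\label{down}
\end{align}

Suppose that $a'<1$. For almost every $u>a'$, the bid $\beta(u)>b$ is optimal for the value $q(u)$. Compare it with the limit of bids decreasing to $b$. When $Z<a'$, both win, and $\beta(u)$ pays at least as much. The additional wins of $\beta(u)$ have positive probability, and their conditional expected price is at least $\gamma(a'-)$, by (A2) and Lemma~\ref{psi}(a). Hence $q(u)\geq\gamma(a'-)$.

Letting $u\downarrow a'$ gives $\gamma\leq q(a')$ on $(a,a')$. By \eqref{up} and monotonicity, $\gamma=q(a')$ there. Lemma~\ref{psi}(b) now gives $b\geq q(a')>0$, and then \eqref{down} gives $q(a)\geq q(a')$, a contradiction.

So $a'=1$. Also $b>0$, since otherwise all bids are $0$ and \eqref{up} fails. We now condition on the opponents' bids instead of their ranks. On the event that $b$ is tied at the margin, let $\Pi$ be the price and $\omega$ the probability of winning the tie. Then $1/n\leq\omega\leq1-1/n$. With expectations conditional on this event, \eqref{up} and \eqref{down} read $\E[(M-\Pi)(1-\omega)]\leq0$ and $\E[(q(a)-\Pi)\omega]\geq0$. Therefore
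$$\frac Mn\leq\E[\Pi(1-\omega)]\leq\E\,\Pi\leq n\,\E[\Pi\omega]\leq n\,q(a).$$
A misallocation requires a bidder with quantile in $(a,1)$, and hence with value above $M/n^2$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
Theorem~\ref{existence} shows that (i) implies (ii), and (ii) clearly implies (iii) and (iv).

Suppose that (i) fails. Then some two-point distribution $F^*$ has a quantile function that is not solvable. Otherwise Lemma~\ref{upper}, and Lemma~\ref{lower} with $r=H\one_{(1,\infty)}$ for every $H>0$, would give \eqref{core}. Choose $M$ so that $M/n^2$ exceeds both atoms of $F^*$.

By Lemma~\ref{limit}, there are $\epsilon>0$ and a weakly open neighborhood $\mathcal O$ of $F^*$, among distributions on $[0,M]$, such that no atomless $F\in\mathcal O$ has an $\epsilon$-equilibrium with inefficiency at most $\epsilon$. Shrink $\mathcal O$ so that $n(1-F(M/n^2))\leq\epsilon$ on it. By Lemma~\ref{pool}, no smooth $F\in\mathcal O$ with support $[0,M]$ has a symmetric equilibrium. Such $F$ exist, because smooth distributions with support $[0,M]$ are weakly dense. So (iii) and (iv) fail, and the assertion about $\mathcal O$ holds.

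Finally, let $m=1$ and suppose that (iv) holds for the distributions \eqref{family}. As $N\to\infty$, they converge weakly to the distribution with quantile function $H\min(a/\theta,1)$. This function is solvable by Lemma~\ref{limit}. Lemma~\ref{upper}, and Lemma~\ref{lower} with $r(y)=H\min(y,1)$, give (i).
\end{proof}

\subsection{Examples}

Write $b_{(1)}\geq\dots\geq b_{(n)}$ for the ordered bids. The first two examples apply the theorem. The last two show that monotonicity, and the assumption that only winners pay, cannot simply be dropped.

\begin{exple}[Combination auctions]
Let $m=1$ and let the price be $\sum_k\alpha_kb_{(k)}$, with $\alpha_k\geq0$ and $\sum_k\alpha_k=1$. Since $p(b;b,0^{[n-2]})=(\alpha_1+\alpha_2)b$, a symmetric equilibrium exists for every smooth $F$ if and only if $\alpha_3=\dots=\alpha_n=0$. Any positive weight on a lower bid, however small, destroys existence for some $F$.
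\end{exple}

\begin{exple}[Nonlinear and multi-unit rules]
The soft-floor price $\min(b,\max(\tau(t),s))$, with $s$ fixed \cite{Zeit}, is core-selecting. So are the price $\sqrt{b\,\tau(t)}$, the lowest accepted bid, and the smaller of one's own bid and the average winning bid. Each has an efficient equilibrium for every atomless $F$. In contrast, charging every winner the average winning bid ($m\geq2$) or the median winning bid ($m\geq3$) can violate $p\leq b$. For some smooth $F$, these auctions have no symmetric equilibrium and no efficient one.
\end{exple}

\begin{exple}[A rule that is not monotone]
Let $n=3$, $m=1$, and let the price be $2b_{(2)}-b_{(3)}$. It satisfies (A1) and (A3), but neither (A2) nor \eqref{core}. For atomless $F$, the function
$$\beta(a)=\frac12\,q(a)+\frac14\int_0^1q(au)\,u^{-1/2}\,du$$
is strictly increasing and satisfies $\frac1a\int_0^a\beta=\frac12\int_0^1q(au)u^{-1/2}du$. Hence $\psi(a,z)=2\beta(z)-\frac1z\int_0^z\beta=q(z)$, and \eqref{identity} holds. The price does not depend on the winner's bid, so the last paragraph of the proof of Theorem~\ref{existence} applies and gives an efficient equilibrium.
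\end{exple}

\begin{exple}[A rule in which losers pay]
Let $n=3$ and $m=1$. Every bidder pays her bid, and the winner pays $b_{(3)}$ in addition. The cost of winning a tie is then the third bid. For smooth $F$, the payment identity is
$$\beta(a)+2\int_0^a(a-u)\beta(u)\,du=\int_0^a2u\,q(u)\,du.$$
It is solved by $\beta(a)=\int_0^a2u\,q(u)\cos\big(\sqrt2(a-u)\big)du$. Using $\sin y\leq y$, we get $\beta'(a)\geq(2a-\frac23a^3)q(a)>0$. The same verification gives an efficient equilibrium for every smooth $F$.
\end{exple}

\section{The Vickrey auction}

We now show that two natural further requirements each single out the Vickrey rule among the core-selecting rules.

Both proofs use Myerson's payment identity \cite{Myerson} in the following form. Let $p$ be core-selecting, and let the values be independent and atomless, with common support $[0,M]$ or $\R_+$. Suppose that all bidders use the same strictly increasing function $g$ in equilibrium, and put $Y_i=\tau(V_{-i})$. Then, for $v$ in the interior of the support,
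\begin{equation}\label{myerson}
\E\big[p(g(v);g(V_{-i}))\one_{\{Y_i<v\}}\big]=\E\big[Y_i\one_{\{Y_i<v\}}\big].
\end{equation}
Indeed, summing incentive constraints as in Step 1 of Lemma~\ref{limit} shows that the two sides differ by a constant for almost every $v$. This extends to all $v$, because the left side is monotone and the right side is continuous. The constant is $0$, because the left side is at most $g(v)\PP(Y_i<v)$, which tends to $0$ as $v\downarrow0$.

\subsection{Bidders with different distributions}

\begin{thm}\label{vickrey}
Let $p$ satisfy (A1)--(A3). The following are equivalent.
\begin{enumerate}
\item[(i)] $p(b;t)=\tau(t)$ on $D$.
\item[(ii)] An efficient equilibrium exists whenever the values are independent, with smooth distributions $F_1,\dots,F_n$ having a common support.
\end{enumerate}
\end{thm}

\begin{proof}
Under (i), truthful bidding is an efficient equilibrium. Assume (ii). By Theorem~\ref{main}, $p$ is core-selecting.

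Take an efficient equilibrium for $F_1,\dots,F_n$. These distributions have the same null sets, so the same strategies are efficient when all values are drawn from $F_1$. Apply Lemma~\ref{ranks} to the constant sequence given by this profile. It shows that $T_i=U_i$ almost surely and that $G$ is continuous. So, up to null sets, all bidders use the same strictly increasing function $g=\beta\circ F_1$. Hence \eqref{myerson} holds in the original game. Since $p\leq b$, it implies
\begin{equation}\label{gbound}
g(v)\geq\E[Y_i\mid Y_i<v]\qquad\text{for every }i.
\end{equation}

Fix $0<L<H<M$. Give bidders $1,\dots,m$ a distribution $F_N^H$ and the other $\ell$ bidders a distribution $F_N^L$. Choose both smooth with support $[0,M]$, converging weakly to the point masses at $H$ and at $L$ respectively. Let $g_N$ be the corresponding bid function. Then $Y_n\to H$ and $Y_1\to L$ in probability.

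Fix $u\in(0,1)$, and let $v_N$ and $w_N$ be the $u$-quantiles of $F_N^H$ and $F_N^L$. We have
$$\PP(Y_n<v_N)\geq u-o(1),\qquad\PP(Y_1<w_N)\geq u^\ell.$$
So \eqref{gbound} gives $\liminf g_N(v_N)\geq H$ and $\liminf g_N(w_N)\geq L$. As $u$ is arbitrary, for every $\eta>0$, with probability tending to $1$, the first $m$ bidders bid at least $H-\eta$ and the others bid at least $L-\eta$.

Now apply \eqref{myerson} to bidder $1$ at a fixed value $v\in(H,M)$. She wins with probability tending to $1$, and $\liminf g_N(v)\geq H$. The right side tends to $L$. By (A1) and (A2), the lower limit of the left side is at least $p(H;H^{[m-1]},L^{[\ell]})$. Thus
$$p(H;H^{[m-1]},L^{[\ell]})\leq L\qquad(0<L<H).$$
Given $(b,t)\in D$, take $L>\tau(t)$ and $H$ large. We get $p(b;t)\leq L$, and so $p(b;t)\leq\tau(t)$. The reverse inequality is part of \eqref{core}.
\end{proof}

\subsection{Truthful equilibrium}

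Truthful alternatives to the second price do exist for particular distributions \cite{MS}. For example, with three bidders, one unit and uniform values, the price $(b_{(1)}+b_{(3)})/2$ is truthful: a winner of value $v$ expects to pay $(v+v/3)/2=2v/3$, as in the second-price auction. The next result shows that every such alternative in our class fails for some other distribution.

\begin{cor}\label{truthful}
Let $p$ satisfy (A1)--(A3). Suppose that truthful bidding is an equilibrium for i.i.d.\ values drawn from one atomless distribution with support $I=[0,M]$ or $I=\R_+$. Then either $p=\tau$ on $D\cap I^n$, or there is a smooth distribution for which the auction has no symmetric equilibrium and no efficient equilibrium.
\end{cor}

\begin{proof}
If $p$ is not core-selecting, Theorem~\ref{main} gives the second alternative. If it is, \eqref{myerson} with $g(v)=v$ gives
$$\E\big[\big(p(v;V_{-1})-\tau(V_{-1})\big)\one_{\{\tau(V_{-1})<v\}}\big]=0$$
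for every $v$ in the interior of $I$. The function $p-\tau$ is nonnegative and continuous, and $V_{-1}$ has support $I^{n-1}$. So $p(v;t)=\tau(t)$ for all such $v$ and all $t\in I^{n-1}$ with $\tau(t)<v$. These points are dense in $D\cap I^n$.
\end{proof}

\section{Conclusion}

Among the winner-pay rules satisfying (A1)--(A3), those with a symmetric equilibrium for every smooth i.i.d.\ distribution are exactly the core-selecting ones. Only the Vickrey rule keeps an efficient equilibrium when the distributions may differ. We have not addressed uniqueness, and the following questions remain.

\begin{enumerate}
\item The constant $\epsilon$ in Theorem~\ref{main} comes from compactness. Can it be bounded below in terms of the distance from $p$ to the core-selecting rules?
\item A rule that is not core-selecting may still have equilibria that are asymmetric and inefficient. For which rules does \emph{some} equilibrium exist for every distribution?
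\item What replaces \eqref{core} when losers may pay, or when the units have different qualities, as in position auctions?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Athey} S. Athey. Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. \emph{Econometrica}, 69:861--889, 2001.

\bibitem{CEK} P. Cramton, S. Ellermeyer and B. Katzman. Designed to fail: the Medicare auction for durable medical equipment. \emph{Economic Inquiry}, 53:469--485, 2015.

\bibitem{DM} R. Day and P. Milgrom. Core-selecting package auctions. \emph{International Journal of Game Theory}, 36:393--407, 2008.

\bibitem{GS} R. Gomes and K. Sweeney. Bayes--Nash equilibria of the generalized second-price auction. \emph{Games and Economic Behavior}, 86:421--437, 2014.

\bibitem{GL} J. Green and J.-J. Laffont. Characterization of satisfactory mechanisms for the revelation of preferences for public goods. \emph{Econometrica}, 45:427--438, 1977.

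\bibitem{Guth} W. G\"uth. Auctions, public tenders, and fair division games: an axiomatic approach. \emph{Mathematical Social Sciences}, 11:283--294, 1986.

\bibitem{GvD} W. G\"uth and E. van Damme. A comparison of pricing rules for auctions and fair division games. \emph{Social Choice and Welfare}, 3:177--198, 1986.

\bibitem{Holm} B. Holmstr\"om. Groves' scheme on restricted domains. \emph{Econometrica}, 47:1137--1144, 1979.

\bibitem{JS} M. O. Jackson and J. M. Swinkels. Existence of equilibrium in single and double private value auctions. \emph{Econometrica}, 73:93--139, 2005.

\bibitem{KL} J. H. Kagel and D. Levin. Independent private value auctions: bidder behaviour in first-, second- and third-price auctions with varying numbers of bidders. \emph{Economic Journal}, 103:868--879, 1993.

\bibitem{Krishna} V. Krishna. \emph{Auction Theory}, second edition. Academic Press, 2010.

\bibitem{LP} A. Lizzeri and N. Persico. Uniqueness and existence of equilibrium in auctions with a reserve price. \emph{Games and Economic Behavior}, 30:83--114, 2000.

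\bibitem{MS} M. Mihelich and Y. Shu. $k$-price auctions and combination auctions. arXiv:1810.03494, 2018.

\bibitem{MT} D. Monderer and M. Tennenholtz. $k$-price auctions. \emph{Games and Economic Behavior}, 31:220--244, 2000.

\bibitem{Myerson} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6:58--73, 1981.

\bibitem{NS} A.-H. Nawar and D. Sen. $k$th price auctions and Catalan numbers. arXiv:1808.05996, 2018.

\bibitem{Plum} M. Plum. Characterization and computation of Nash-equilibria for auctions with incomplete information. \emph{International Journal of Game Theory}, 20:393--418, 1992.

\bibitem{RS} J. G. Riley and W. F. Samuelson. Optimal auctions. \emph{American Economic Review}, 71:381--392, 1981.

\bibitem{Rusch} L. R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139:3921--3927, 2009.

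\bibitem{Vickrey} W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16:8--37, 1961.

\bibitem{Zeit} R. Zeithammer. Soft floors in auctions. \emph{Management Science}, 65:4204--4221, 2019.

\end{thebibliography}

\end{document}
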